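\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\setlist[enumerate,1]{label=\textbf{\textit{(\roman*)}},topsep=0.2em,itemsep=0.2em,leftmargin=2.4em}
\setlist[itemize,1]{topsep=0.3em,itemsep=0.2em,leftmargin=2em}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{exa}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\St}{\mathcal{H}}
\newcommand{\Ag}{\operatorname{Ag}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dep}[3]{[#1]\,#2\Rightarrow #3}
\newcommand{\cdep}[2]{[#1]\Rightarrow #2}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\mv}[2]{#1\langle #2\rangle}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{\Large\bf Causal-Epistemic Dependence in Recursive Models:\\ A Complete Calculus and Its Limits}
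\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study statements of the form ``however the agent sets the variables $X$, observing $W$ afterwards tells her the value of $Y$''. They generalize both functional dependence and the c-dependence of Barbero, Schulz, Smets, Vel\'azquez-Quesada and Xie. Our models are recursive, and their finite ranges are not fixed in advance. Relative to a causal order, we give a complete calculus and a polynomial-time decision procedure. Without a given order, implication is coNP-complete, and it is the same whether or not the agent knows the causal laws. Causal diagrams change the picture. Relative to an acyclic diagram, implication is 2EXPTIME-complete. If the agent may be uncertain about the direction of a single edge of the diagram, implication is undecidable and has no effective axiomatization, already for c-dependence.
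\end{abstract}

\section{Introduction}\label{sec:intro}

There are two ways of using some variables to predict another: one can look at them, or one can set them. The logic of the first is well understood. It is the logic of functional dependence, axiomatized by Armstrong \cite{Armstrong} and given an epistemic reading in \cite{Baltag,EGW}. To study the second, Barbero, Schulz, Smets, Vel\'azquez-Quesada and Xie \cite{BSSVX} equip a causal model with the epistemic state of an agent. They say that $Y$ \emph{e-depends} on $X$ if observing $X$ lets the agent know $Y$, and that $Y$ \emph{c-depends} on $X$ if every intervention on $X$ does so. They ask how causal dependence fits into a general theory of dependence. They also leave two matters for future work: the study of such hybrid notions, and the effect of uncertainty about the causal laws.

Armstrong's laws are a poor guide to c-dependence, as a small example shows.

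\begin{exa}\label{ex:valve}
Noor knows that a valve $A$ is closed. An indicator $B$ displays the position of the valve. Water flows ($C$) just in case the valve is open and a tank is full. Noor knows these laws, but she cannot inspect the tank.
\end{exa}

Noor knows the value of $C$, but she would not know it after opening the valve. So controlling more variables can destroy a dependence. Moreover, $B$ c-depends on $A$, and $C$ c-depends on $B$, since tampering with the indicator leaves the valve closed. Yet $C$ does not c-depend on $A$, so transitivity fails too. In exchange there are new laws. For instance, we will see that if two variables c-depend on each other, the agent already knows both. Nothing similar holds for e-dependence.

This paper determines all such laws, for the common generalization of the two notions in which the agent first sets some variables and then observes others. We consider recursive models over arbitrary finite ranges. The agent may or may not know the causal laws, and a causal diagram may or may not be given. The status of the implication problem in the four cases is as follows.

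\begin{center}
\small
\begin{tabular}{lll}
\toprule
 & Laws known & Laws uncertain\\
\midrule
No diagram & complete calculus; coNP-complete & the same implications\\
Diagram given & 2EXPTIME-complete & not recursively enumerable\\
\bottomrule
\end{tabular}
\end{center}

The first row extends Armstrong's theorem to interventions. It rests on a realization lemma: any pattern of agreement between two epistemic alternatives that is compatible with the causal order occurs in some model. The second row shows where such a theorem stops. Its last entry needs only c-dependence and one edge of unknown direction.

\medskip
\noindent\textbf{Outline}. Section~\ref{sec:models} introduces the models and the dependence atoms, and Section~\ref{sec:limits} explains why existing axiomatizations do not answer our question. Section~\ref{sec:ax} presents the calculus, and Section~\ref{sec:diagram} adds diagrams. Section~\ref{sec:discussion} discusses related work. The longer proofs are in the Appendix.

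\section{Epistemic causal models and dependence}\label{sec:models}

Let $\V$ be a finite set of variables. The letters $X,W,S,D$ stand for subsets of $\V$, and $Y,V,A,B$ for single variables. We often omit set braces. In a model, every variable $V$ has a finite non-empty range $\R(V)$, and $\R(X)$ is the product of the ranges of the members of $X$.

\begin{Def}[Hypothesis]
A \emph{hypothesis} $h$ assigns to each $V\in\V$ a function $h_V:\R(\V\setminus\{V\})\to\R(V)$. A variable is a \emph{parent} of $V$ in $h$ if $h_V$ is not constant in that argument. The parent relation is required to be acyclic. We say that $h$ \emph{follows} a linear order $<$ on $\V$ if parents precede their children.
\end{Def}

For $x\in\R(X)$, let $h[X{=}x]$ be the unique valuation that gives $X$ the values $x$ and complies with $h_V$ for all $V\notin X$. If $w$ assigns values to a superset of $X$, we write $X{=}w$ for the intervention that takes its values from $w$. Uniqueness gives the law of \emph{composition} \cite{GP98}:
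\[
\text{if } w=h[X{=}x] \text{ and } X\subseteq X', \text{ then } h[X'{=}w]=w.
\]
For two hypotheses $f,g$, the \emph{agreement set} $\Ag_{f,g}(X{=}x)$ consists of the variables on which $f[X{=}x]$ and $g[X{=}x]$ coincide. It always includes $X$.

\begin{Def}[States and atoms]
A \emph{state} $\St$ is a non-empty set of hypotheses over the same ranges. It \emph{follows} $<$ if all its members do, and it is \emph{ordered} if it follows some order. An \emph{atom} is an expression $\dep{X}{W}{Y}$. It holds in $\St$ if, for all $f,g\in\St$ and all $x\in\R(X)$,
\[
W\subseteq\Ag_{f,g}(X{=}x)\quad\text{implies}\quad Y\in\Ag_{f,g}(X{=}x).
\]
\end{Def}

Atoms with $X=\emptyset$ are \emph{e-atoms}, written $W\Rightarrow Y$. Atoms with $W=\emptyset$ are \emph{c-atoms}, written $\cdep{X}{Y}$. The atom $\emptyset\Rightarrow Y$ is of both kinds, and says that the agent knows the value of $Y$.

An \emph{epistemic causal model} \cite{BSSVX} has exogenous variables in addition to the endogenous variables $\V$. It consists of one recursive system of structural functions, which the agent knows, and a non-empty set $\mathcal T$ of valuations complying with it, which she considers possible. In the language of \cite{BSSVX}, with knowledge $K$ and announcements $[\,\cdot\,!]$, our atom abbreviates
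\[
\bigwedge_{x\in\R(X)}[X{=}x]\bigwedge_{w\in\R(W)}\ \bigvee_{y\in\R(Y)}K\,[(W{=}w)!]\,K(Y{=}y).
\]
The formula says that $W$ functionally determines $Y$ in the set of valuations obtained from $\mathcal T$ by any one intervention on $X$. Thus e-atoms and c-atoms express e-dependence and c-dependence.\footnote{To let atoms mention an exogenous variable, give it an endogenous copy that takes over its outgoing arrows.}

A \emph{diagram} is a directed graph $G$ on $\V$ without loops. A state, or an epistemic causal model, \emph{respects} $G$ if all its parent--child pairs within $\V$ are arrows of $G$. In the notation of \cite{BSSVX}, the diagram records the statements $\neg(A\rightsquigarrow B)$ for its missing arrows. A diagram may contain both $A\to B$ and $B\to A$, although no single hypothesis uses both.

\begin{Prop}\label{prop:states}
For every epistemic causal model there is an ordered state satisfying the same atoms, and conversely. Both passages preserve respect for a diagram.
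\end{Prop}
\begin{proof}
Each valuation in $\mathcal T$ yields a hypothesis, by substituting its exogenous values into the structural functions. All these hypotheses follow one order. Conversely, given an ordered state $\St$, take one exogenous variable $U$ with range $\St$. Let the structural function of $V$ apply $h_V$ when $U=h$, and let $\mathcal T$ contain all complying valuations. In both cases, each intervention yields the same valuations of $\V$ in the model and in the state, and no parent--child pair is added within $\V$.
\end{proof}

So ordered states describe an agent who knows the laws. Arbitrary states describe one who may hesitate between several recursive systems of laws. They correspond to the non-empty recursive \emph{generalized causal teams} of Barbero and Yang \cite{BY}.

\section{Limitations of fixed signatures}\label{sec:limits}

Complete systems for languages that express our atoms are given in \cite{BSSVX,BY}. Like Halpern's system \cite{Halpern}, they are relative to a signature which lists all values of all variables. There are then only finitely many models, and a proof may go through the values one by one. Such a system does not separate the laws of dependence from accidents of the chosen ranges. Nor does it tell us whether an inference is correct when the ranges are unspecified, since infinitely many signatures would have to be examined.

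Armstrong's theorem mentions no values, and we ask for the same here. For a set of atoms $\Sigma$ and an atom $\sigma$, write
\begin{itemize}
\item $\Sigma\models_<\sigma$ if $\sigma$ holds in every state that follows $<$ and satisfies $\Sigma$;
\item $\Sigma\models_k\sigma$ if it holds in every ordered state satisfying $\Sigma$ (\emph{known laws});
\item $\Sigma\models_u\sigma$ if it holds in every state satisfying $\Sigma$ (\emph{uncertain laws}).
\end{itemize}
In each case all finite ranges are allowed. A superscript $G$ restricts attention to states that respect the diagram $G$. In decision problems, $\V$ is part of the input.

\section{Axiomatization}\label{sec:ax}

The rules are shown in Table~\ref{tbl:rules}. REF and CUT say that Armstrong's laws hold as long as the set of manipulated variables stays fixed, and that those variables are known. EXC says that an intervention can always be exchanged for an observation. ORD says that intervening on a late variable makes no difference to dependencies among earlier ones. We write $\Sigma\vdash_<\sigma$ for derivability by these four rules. The rule LOOP will be used separately.

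\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lp{0.8\textwidth}}
\toprule
\multicolumn{2}{l}{\textit{Observation}:}\\
REF & $\dep{X}{W}{Y}$, for $Y\in X\cup W$\\
CUT & From $\dep{X}{W}{V}$ and $\dep{X}{W'\cup\{V\}}{Y}$ derive $\dep{X}{W\cup W'}{Y}$\\
\midrule
\multicolumn{2}{l}{\textit{Intervention}:}\\
EXC & From $\dep{X\cup X'}{W}{Y}$ derive $\dep{X}{W\cup X'}{Y}$\\
ORD & If all members of $W\cup\{Y\}$ precede $A$ in $<$, derive either of $\dep{X}{W}{Y}$ and $\dep{X\cup\{A\}}{W}{Y}$ from the other\\
\midrule
\multicolumn{2}{l}{\textit{An order-free rule}:}\\
LOOP & From atoms $\cdep{X_V}{V}$, one for each $V$ in a set $L$, where $S\subseteq X_V\subseteq(S\cup W\cup L)\setminus\{V\}$, derive $\dep{S}{W}{Y}$ for any $Y\in L$\\
\bottomrule
\end{tabular}
\caption{Rules for causal-epistemic dependence}\label{tbl:rules}
\end{table}

\begin{Prop}\label{prop:sound}
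REF, CUT, EXC and LOOP are sound in all states. ORD is sound in states that follow $<$.
\end{Prop}
\begin{proof}
REF and CUT are immediate. For EXC, suppose $f[X{=}x]$ and $g[X{=}x]$ agree on $W\cup X'$. By composition, setting $X'$ to its common values as well changes neither valuation, so the premise applies. For ORD, setting $A$ does not affect the variables before $A$.

For LOOP, let $w=f[S{=}s]$ and $v=g[S{=}s]$ agree on $W$. Suppose they differ somewhere on $L$, and let $V$ be the first such member of $L$ in an order followed by $g$. Then $v$ and $w$ agree on the members of $X_V$ before $V$. Hence $g[X_V{=}w]$ gives $V$ the value $v(V)$. But $f[X_V{=}w]=w$, so the premise $\cdep{X_V}{V}$ yields $v(V)=w(V)$, a contradiction.
\end{proof}

Completeness is proved in two steps. First, the rules are used to build a table that says on which variables two hypotheses should agree, for each set of manipulated variables. Then the table is turned into a model. Given an order $V_1<\dots<V_n$ on $\V$, put $I_j=\{V_1,\dots,V_j\}$.

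\begin{Def}[Profile]
A \emph{profile} for $<$ assigns to every $D\subseteq\V$ a set $Z(D)$ with $D\subseteq Z(D)\subseteq\V$, in such a way that $Z(D)\cap I_j$ depends only on $D\cap I_j$, for each $j$. It \emph{supports} $\dep{X}{W}{Y}$ if $Y\in Z(D)$ whenever $D\subseteq X$ and $X\cup W\subseteq Z(D)$.
\end{Def}

\begin{Lemma}[Realization]\label{lem:real}
For every profile $Z$ for $<$ there is a state $\{f,g\}$ that follows $<$ and satisfies exactly the atoms supported by $Z$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

The difficulty is that one valuation results from many interventions. A chain of required agreements could therefore force an agreement that the profile forbids. The proof chooses the values so that the graph of all comparisons between $f$ and $g$ is a forest, and then no such chain exists.

\begin{Theorem}[Completeness and representation]\label{thm:complete}
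Let $<$ be a linear order on $\V$.
\begin{enumerate}
\item $\Sigma\models_<\sigma$ if and only if $\Sigma\vdash_<\sigma$.
\item A set of atoms is the set of all atoms true in some state following $<$ if and only if it is closed under $\vdash_<$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:complete}.
\end{proof}

\begin{Cor}\label{cor:boolean}
The Boolean combinations of atoms valid in all epistemic causal models are axiomatized by propositional logic, by REF, CUT and EXC read as implications, and by $\bigvee_<\mathrm{ORD}_<$. Here $\mathrm{ORD}_<$ is the conjunction of the instances of ORD for $<$, read as equivalences.
\end{Cor}
\begin{proof}
Soundness follows from Propositions~\ref{prop:states} and~\ref{prop:sound}. A maximally consistent set contains some $\mathrm{ORD}_<$, so its atoms are closed under $\vdash_<$. Apply Theorem~\ref{thm:complete}(ii) and Proposition~\ref{prop:states}.
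\end{proof}

With uncertain laws the last axiom fails. Take two binary variables, let $f$ have the equations $A=0$, $B=A$, and let $g$ have $B=0$, $A=B$. Both values are known, but neither variable c-depends on the other. Nevertheless, no implication between atoms is lost.

\begin{Theorem}[Uncertain laws]\label{thm:uncertain}
The following are equivalent: $\Sigma\models_u\sigma$;\, $\Sigma\models_k\sigma$;\, $\Sigma\vdash_<\sigma$ for every order $<$.
\end{Theorem}
\begin{proof}
The first implies the second, which is equivalent to the third by Theorem~\ref{thm:complete}. Suppose that the first fails, with $\sigma=(\dep{S}{W}{Y})$. Take $f,g$ in a state satisfying $\Sigma$, and $s$ such that $\Ag_{f,g}(S{=}s)$ includes $W$ but omits $Y$. Put $w=f[S{=}s]$. Let $<$ list $S$ first, and then the remaining variables in an order followed by $g$. Define
\[
Z(D)=\Ag_{f,g}(D{=}w)\ \text{ if } S\subseteq D,\qquad Z(D)=\V\ \text{ otherwise}.
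\]
This is a profile. Indeed, $Z(D)$ always includes $S$. For $j\geq|S|$, the set $D\cap I_j$ determines whether $S\subseteq D$. If $S\subseteq D$, it also determines $g[D{=}w]$ on $I_j$, while $f[D{=}w]=w$.

If $S\subseteq D\subseteq X\subseteq Z(D)$, composition gives $Z(D)=\Ag_{f,g}(X{=}w)$. Hence $Z$ supports $\Sigma$. It does not support $\sigma$, as $D=S$ shows. By Lemma~\ref{lem:real}, $\Sigma\not\models_k\sigma$.
\end{proof}

For the two notions of \cite{BSSVX}, the case distinction over orders can be avoided. Call an atom \emph{basic} if it is an e-atom or a c-atom.

\begin{Theorem}[E-dependence and c-dependence]\label{thm:basic}
Let $\Sigma\cup\{\sigma\}$ consist of basic atoms. Then $\Sigma\models_k\sigma$ if and only if $\sigma$ has a derivation from $\Sigma$ by REF, CUT and LOOP in which only basic atoms occur. This can be decided in polynomial time.
\end{Theorem}
\begin{proof}
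See Appendix~\ref{app:basic}.
\end{proof}

So a single rule accounts for everything that c-dependence adds to e-dependence. With $S=\emptyset$ and $L=\{Y\}$, it says that c-dependence implies e-dependence. With $S=W=\emptyset$ and $L=\{A,B\}$, it gives the law of mutual c-dependence mentioned after Example~\ref{ex:valve}. For general atoms, finding the order is the hard part.

\begin{Theorem}[Complexity]\label{thm:complexity}
Given $<$, the relation $\Sigma\models_<\sigma$ is decidable in polynomial time. Deciding $\Sigma\models_k\sigma$, or equivalently $\Sigma\models_u\sigma$, is coNP-complete.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\section{Knowing the causal diagram}\label{sec:diagram}

A diagram licenses inferences that an order does not. Let $A<B<Y$, and assume $\cdep{A}{Y}$, $\cdep{B}{Y}$ and $\cdep{A,B}{Y}$. It does not follow that $Y$ is known: consider the profile with $Z(\emptyset)=\emptyset$ and $Z(D)=D\cup\{Y\}$ otherwise. Now suppose that there is no arrow from $A$ to $B$, so that each hypothesis $h$ gives them constant values $a_h,b_h$. Then $Y$ is known, because
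\[
f_Y(a_f,b_f)=g_Y(a_f,b_g)=f_Y(a_f,b_g)=g_Y(a_g,b_g).
\]
The missing arrow has closed a cycle of comparisons, which is what the proof of Lemma~\ref{lem:real} avoids. One might hope to cover such inferences by adding rules with graphical side conditions. The next result rules this out.

\begin{Theorem}[Known laws and a diagram]\label{thm:2exp}
Deciding $\Sigma\models^G_k\sigma$ is 2EXPTIME-complete. The lower bound holds for acyclic $G$, where $\models^G_k$ and $\models^G_u$ coincide.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:2exp}.
\end{proof}

\begin{Cor}
Consider a calculus whose derivations consist of atoms over $\V$, whose rules have a bounded number of premises, and whose rule instances can be recognized, given $G$, in exponential time. No such calculus is sound and complete for $\models_k^G$ for all acyclic $G$.
\end{Cor}
\begin{proof}
There are $2^{O(|\V|)}$ atoms, so all derivable ones can be listed in exponential time. This contradicts Theorem~\ref{thm:2exp} and the time hierarchy theorem.
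\end{proof}

Without a diagram, uncertainty about the laws had no effect on implication. With a diagram, uncertainty about one direction is enough to destroy decidability. Say that $G$ has \emph{one unoriented edge} if its only directed cycle is a pair of arrows $A\rightleftarrows B$.

\begin{Theorem}[Uncertain laws and a diagram]\label{thm:undec}
Consider the triples $(G,\Sigma,Y)$ where $G$ has one unoriented edge and $\Sigma$ consists of c-atoms. The set of those for which $\Sigma\models^G_u(\emptyset\Rightarrow Y)$ is not recursively enumerable. In particular, it is undecidable and has no sound and complete effective proof system.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:undec}.
\end{proof}

Here is the idea. One hypothesis supplies a function from the values of $A$ to those of $B$, and another supplies a function in the opposite direction. Neither hypothesis contains feedback. But an argument about what the agent knows may pass between the two any number of times. It can then compose the two functions repeatedly, and this suffices for counting.

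\section{Discussion}\label{sec:discussion}

The closest earlier results are the fixed-signature completeness theorems of \cite{BSSVX,BY}, the second of which builds on the causal teams of \cite{BS}. The logics of \cite{Baltag,EGW} treat knowledge of values without fixing the ranges, but have no interventions. On e-atoms, our calculus is Armstrong's. As far as we know, implication for c-dependence had not been studied.

Several ingredients have familiar ancestors. The division of Table~\ref{tbl:rules} into rules for observations, for exchanging actions with observations, and for inserting or deleting actions is modelled on Pearl's do-calculus \cite{Pearl}. That calculus transforms probabilistic expressions relative to a graph, whereas EXC needs no side condition and holds in one direction only. EXC is a form of composition, and LOOP is a relative of the reversibility axiom of Galles and Pearl \cite{GP98}. From database theory we borrow the use of direct products in Theorem~\ref{thm:complete}(ii) \cite{Fagin} and the chase \cite{MMS}, which gives the upper bound in Theorem~\ref{thm:2exp}. The lower bound uses the pairing construction known from acyclic existential rules \cite{CGP}. What is new there is its simulation by dependence atoms.

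Causal irrelevance \cite{GP97,Bonet} is another notion whose statements mention no values. It compares two interventions in one context, and is required to persist when further variables are held fixed. C-dependence compares two contexts under one intervention, and Example~\ref{ex:valve} shows that it does not persist. Our distinction between ordered and arbitrary states matches Bonet's between strong recursive and recursive models, and the example before Theorem~\ref{thm:uncertain} is the one he uses to separate them. Chen and Darwiche \cite{CD} use functional dependencies to identify causal effects, which is a different problem from implication. A gap in complexity between a given order and a given graph also appears in \cite{BDLZ}, for probabilistic languages over fixed ranges.

Finally, a word on ranges. The arguments that establish implications never use finiteness, and our countermodels are finite. So Theorems~\ref{thm:complete}--\ref{thm:2exp}, and the undecidability in Theorem~\ref{thm:undec}, remain true if infinite ranges are allowed. The failure of recursive enumerability is proved for finite ranges only. We do not claim completeness for a prescribed range, such as $\{0,1\}$.

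\section{Conclusions}

Prediction by observation and prediction by intervention have a simple joint logic in recursive models. It consists of Armstrong's laws, one exchange rule and one rule about the causal order. Its implications survive uncertainty about the laws. Relative to a diagram, however, the assumption of known laws made in \cite{BSSVX} is what keeps implication decidable.

Two questions remain open. The first is whether Boolean combinations of atoms have a decidable logic when the laws are uncertain and no diagram is given. The second concerns agents who alternate observations and interventions, as in the experiments of \cite{BSVX}. Such an agent compares two hypotheses under several related interventions, and profiles do not record these relations.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

We define the ranges and the functions of $f$ and $g$ along the order. Once $I_j$ has been treated, we also have a graph $\Gamma_j$ on the vertex set $\{f,g\}\times\R(I_j)$, where $f$ and $g$ serve as tags. Each edge $e$ joins an $f$-vertex to a $g$-vertex and carries a label $D(e)\subseteq I_j$. We maintain three conditions.
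\begin{enumerate}
\item $\Gamma_j$ is a forest.
\item The valuations at the two ends of $e$ agree exactly on $Z(D(e))\cap I_j$.
\item For every intervention $X{=}x$ with $X\subseteq I_j$, the valuations of $I_j$ produced by $f$ and $g$ are joined by an edge $e$ with $D(e)\subseteq X$. Every range contains a special value $*$, and $D(e)=X$ if all values in $x$ are $*$.
\end{enumerate}
The graph $\Gamma_0$ has two vertices and one edge, labelled $\emptyset$.

Given $\Gamma_j$, let $V=V_{j+1}$. Call an edge $e$ \emph{tight} if $V\in Z(D(e))$. For a vertex $\omega$, let $c(\omega)$ be its connected component in the graph that keeps only the tight edges. Let $\R(V)$ consist of these components and a new value $*$. For $v\in\R(I_j)$ put
\[
f_V(v)=c(f,v),\qquad g_V(v)=c(g,v).
\]
Since $\Gamma_j$ is a forest, an edge $\omega\omega'$ has $c(\omega)=c(\omega')$ if and only if it is tight.

The vertices of $\Gamma_{j+1}$ are the pairs $(\omega,r)$ with $r\in\R(V)$. Every edge $e=\omega\omega'$ of $\Gamma_j$ gives rise to the following edges:
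\begin{itemize}
\item the \emph{natural} edge from $(\omega,c(\omega))$ to $(\omega',c(\omega'))$, labelled $D(e)$;
\item for each $r\in\R(V)$, the edge from $(\omega,r)$ to $(\omega',r)$, labelled $D(e)\cup\{V\}$, unless this is already the natural edge.
\end{itemize}

For (i), the vertices with a fixed last coordinate $r$ form a copy of $\Gamma_j$, which we call layer $r$. The only edges between layers are the natural edges of non-tight edges $\omega\omega'$, and such an edge joins layers $c(\omega)$ and $c(\omega')$. Identify each layer to a point and discard the edges inside layers. Apart from the isolated point $*$, the result is the graph obtained from $\Gamma_j$ by contracting the tight edges, which is a forest. So no cycle uses an edge between layers. No cycle lies inside a layer either.

For (ii), the ends of the natural edge agree on $V$ exactly when $e$ is tight, that is, when $V\in Z(D(e))$. The ends of the other edges agree on $V$. This is as required, because $Z(D(e)\cup\{V\})$ contains $V$ and coincides with $Z(D(e))$ on $I_j$.

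For (iii), let $e$ be the edge for the restriction of the intervention to $I_j$. If $V\notin X$, the intervention produces the natural edge of $e$. If it sets $V$ to $r$, it produces the copy of $e$ in layer $r$. For $r=*$ this copy is not natural, so its label contains $V$.

At the end, every agreement set $\Ag_{f,g}(X{=}x)$ equals $Z(D)$ for some $D\subseteq X$. Hence every supported atom holds. Conversely, suppose that $\dep{X}{W}{Y}$ holds, $D\subseteq X$ and $X\cup W\subseteq Z(D)$. By EXC, $\dep{D}{X\cup W}{Y}$ holds. Setting all of $D$ to $*$ gives the agreement set $Z(D)$, so $Y\in Z(D)$. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\noindent\textbf{\textit{(i)}} Soundness is Proposition~\ref{prop:sound}. For the converse, put
\[
\cl_D(E)=\{V\mid\Sigma\vdash_<\dep{D}{E}{V}\}.
\]
By REF and CUT, $\cl_D$ is a closure operator whose closed sets include $D$. Suppose that $\sigma=(\dep{S}{W}{Y})$ is not derivable. We define $Z(D)$ by recursion on the size of the symmetric difference $D\sd S$. Let $Z(S)=\cl_S(W)$. For $D\neq S$, let $V_{j+1}$ be the last member of $D\sd S$, let $D'=D\sd\{V_{j+1}\}$, and put
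\[
Z(D)=\cl_D\bigl(Z(D')\cap I_j\bigr).
\]
Each $Z(D)$ is $\cl_D$-closed. By ORD, and because $Z(D')$ is $\cl_{D'}$-closed,
\[
Z(D)\cap I_j=\cl_{D'}\bigl(Z(D')\cap I_j\bigr)\cap I_j=Z(D')\cap I_j .
\]
Now fix $i$, and remove the differences between $D$ and $S$ outside $I_i$ one at a time, starting from the last. None of these steps changes $Z(D)\cap I_i$, and they end at $(D\cap I_i)\cup(S\setminus I_i)$. So $Z(D)\cap I_i$ depends only on $D\cap I_i$, and $Z$ is a profile.

Let $\dep{X}{W'}{Y'}$ be in $\Sigma$, with $D\subseteq X$ and $X\cup W'\subseteq Z(D)$. EXC derives $\dep{D}{X\cup W'}{Y'}$, so $Y'\in\cl_D(Z(D))=Z(D)$. Thus $Z$ supports $\Sigma$. It does not support $\sigma$, since $Z(S)$ includes $S\cup W$ and omits $Y$. Lemma~\ref{lem:real} gives the countermodel.

\medskip
\noindent\textbf{\textit{(ii)}} The atoms true in a state following $<$ form a closed set, by soundness. Conversely, let $\Sigma$ be closed. For each of the finitely many atoms outside $\Sigma$, take a state from (i) that satisfies $\Sigma$ and refutes that atom. Form their product: its ranges are the products of the ranges, and its hypotheses are the tuples of hypotheses, acting coordinatewise. The empty product has one hypothesis. The product follows $<$.

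An atom true in all factors is true in the product. A counterexample in one factor extends to the product: in every other coordinate, use the same hypothesis on both sides and any values for the intervention. So the product satisfies exactly $\Sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:basic}}\label{app:basic}

Soundness is Proposition~\ref{prop:sound}. Let $\sigma=(\dep{S}{W}{Y})$, where $S$ or $W$ is empty. For disjoint sets $C,L$, call $V\in L$ \emph{covered} if $\Sigma$ contains some $\cdep{X}{V}$ with $S\subseteq X\subseteq(C\cup L)\setminus\{V\}$. Start with $C=S\cup W$, and repeat the following steps until $C$ no longer grows.
\begin{itemize}
\item If $S=\emptyset$, close $C$ under the e-atoms of $\Sigma$.
\item Put $L=\V\setminus C$, and delete uncovered members from $L$, one at a time, as long as there are any. Add the remaining set $L$ to $C$.
\end{itemize}
This takes polynomial time. Throughout, $\dep{S}{W}{V}$ has a derivation of the required kind for each $V\in C$. For the first step this follows by CUT. For the second step with $S=\emptyset$, LOOP gives $C\Rightarrow V$ for $V\in L$, and CUT gives $W\Rightarrow V$. With $W=\emptyset$, apply LOOP to $L\cup(C\setminus S)$, using the atoms $\cdep{S}{V}$ already derived for $V\in C\setminus S$.

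Suppose the final $C$ omits $Y$. Order the variables by listing $S$, then $C\setminus S$, and then $\V\setminus C$ in the order of deletion in the last round. If $\cdep{X}{V}$ is in $\Sigma$, with $S\subseteq X$ and $V\notin C\cup X$, then some member of $X\setminus C$ precedes $V$, since $V$ was uncovered when it was deleted.

Write $\up E$ for the set of variables that equal or follow some member of $E$. Define a profile by
\[
Z(D)=C\cup\up(D\setminus C)\ \text{ if } S\subseteq D,\qquad Z(D)=\V\ \text{ otherwise}.
\]
Consider $\cdep{X}{V}$ in $\Sigma$ and $S\subseteq D\subseteq X\subseteq Z(D)$. Either $V\in C\cup X$, or $V$ follows a member of $X\setminus C\subseteq\up(D\setminus C)$. In both cases $V\in Z(D)$. The e-atoms of $\Sigma$ are supported too, since $Z(\emptyset)$ is $C$ if $S=\emptyset$ and $\V$ otherwise. As $Z(S)=C$, the atom $\sigma$ is not supported. Apply Lemma~\ref{lem:real}. \qed

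\subsection{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

\subsubsection{A polynomial algorithm for a given order}

Let $\sigma=(\dep{S}{W}{Y})$. An \emph{index} is a pair $(T,X)$, where $X$ is the set in brackets of some atom of $\Sigma\cup\{\sigma\}$, and $T$ is an initial segment of $S$ with $T\subseteq X$. There are polynomially many indices. Compute the least family of sets $C_{T,X}$ with the following properties.
\begin{itemize}
\item[(a)] $X\subseteq C_{T,X}$, and $W\subseteq C_{S,S}$.
\item[(b)] If $\dep{X}{W'}{Y'}$ is in $\Sigma$ and $W'\subseteq C_{T,X}$, then $Y'\in C_{T,X}$.
\item[(c)] If $V_{j+1}\in C_{T,X}\setminus X$, $\,T\cap I_j=T'\cap I_j$ and $(X\sd X')\cap I_j\subseteq C_{T,X}\cap C_{T',X'}$, then $V_{j+1}\in C_{T',X'}$.
\end{itemize}
This takes polynomial time. We show that $\Sigma\models_<\sigma$ if and only if $Y\in C_{S,S}$.

Suppose $Y\in C_{S,S}$. Let $\{f,g\}$ follow $<$ and satisfy $\Sigma$, and let $W\subseteq\Ag_{f,g}(S{=}s)$. Put $w_T=f[T{=}s]$, so that $f[X{=}w_T]=w_T$ for every index $(T,X)$. The sets $\Ag_{f,g}(X{=}w_T)$ satisfy (a) and (b). To check (c), we may assume $V_{j+1}\notin X\cup X'$. Then $w_T$ and $w_{T'}$ coincide on $I_{j+1}$. So do $g[X{=}w_T]$ and $g[X'{=}w_{T'}]$, by induction along the order: on $(X\cup X')\cap I_j$ both coincide with $w_T$, and elsewhere both apply the functions of $g$. This gives (c). By minimality, $Y\in\Ag_{f,g}(S{=}s)$.

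Suppose $Y\notin C_{S,S}$. Let $T(D)$ be the longest initial segment of $S$ included in $D$. Define $Z(D)$ along the order, putting $V_{j+1}\in Z(D)$ exactly if $V_{j+1}\in D$ or some index $(T',X')$ has
\[
T'\cap I_j=T(D)\cap I_j,\qquad C_{T',X'}\cap I_j=Z(D)\cap I_j,\qquad V_{j+1}\in C_{T',X'}\setminus X'.
\]
Since $T(D)\cap I_j$ depends only on $D\cap I_j$, this is a profile.

We claim that $Z(D)=C_{T(D),X}$ whenever $X$ occurs in an index and $D\subseteq X\subseteq Z(D)$. Assume the two sets coincide on $I_j$. If $V_{j+1}\in X$, it belongs to both. Otherwise, if it belongs to $C_{T(D),X}$, that index puts it into $Z(D)$. Conversely, if some index $(T',X')$ puts it into $Z(D)$, then $C_{T',X'}$ and $C_{T(D),X}$ coincide on $I_j$. By (a) both include $(X\cup X')\cap I_j$, so (c) puts $V_{j+1}$ into $C_{T(D),X}$. This proves the claim.

By the claim and (b), $Z$ supports $\Sigma$. As $Z(S)=C_{S,S}$, it does not support $\sigma$, and Lemma~\ref{lem:real} applies.

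\subsubsection{Unknown order}

Membership in coNP follows by guessing the order. For hardness, let $\varphi$ be a formula in conjunctive normal form. Take variables $O$ and $J$, and two variables $A_\ell,F_\ell$ for each literal $\ell$ over the letters of $\varphi$. Write $\bar\ell$ for the opposite literal. Let $\Sigma$ contain $\cdep{O}{J}$ and $J\Rightarrow O$, the atoms
\[
\cdep{A_\ell}{F_\ell},\qquad \cdep{J,F_\ell}{A_{\bar\ell}},\qquad \dep{J}{A_\ell}{O}
\]
for each literal, and $\{F_\ell\mid\ell\in\kappa\}\Rightarrow O$ for each clause $\kappa$. The goal is $\emptyset\Rightarrow O$.

Suppose $\varphi$ is unsatisfiable, and fix an order. If $J<O$, ORD gives $\emptyset\Rightarrow J$ and CUT gives the goal. So let $O<J$. If $A_{\bar\ell}<F_\ell$ for some $\ell$, we derive $\cdep{J}{A_{\bar\ell}}$, then $\cdep{J}{O}$, and then the goal. So let $F_\ell<A_{\bar\ell}$ for all $\ell$. The cycle $A_\ell<F_\ell<A_{\bar\ell}<F_{\bar\ell}<A_\ell$ is impossible. Hence there is a truth assignment all of whose false literals have $F_\ell<A_\ell$. For these, ORD gives $\emptyset\Rightarrow F_\ell$. Some clause is false, and its atom yields the goal.

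Suppose an assignment satisfies $\varphi$. Put $O$ first and $J$ second. Continue with a block $F_{\bar\ell}<A_\ell<F_\ell<A_{\bar\ell}$ for each true literal $\ell$. Let $C(D)=\{J\}$ if $J\in D$, and $C(D)=\{F_\ell\mid\ell\text{ is false}\}$ otherwise. Then $Z(D)=C(D)\cup\up(D\setminus C(D))$ is a profile.

For each set $X$ in brackets in $\Sigma$, the only $D$ with $D\subseteq X\subseteq Z(D)$ is $X$ itself. We have $Z(\{O\})=\V$, $F_\ell\in Z(\{A_\ell\})$, $A_{\bar\ell}\in Z(\{J,F_\ell\})$ and $Z(\{J\})=\{J\}$. Finally, $Z(\emptyset)$ contains just the $F_\ell$ with $\ell$ false. So $Z$ supports $\Sigma$ but not the goal, and Lemma~\ref{lem:real} applies. \qed

\subsection{Proof of Theorem~\ref{thm:2exp}}\label{app:2exp}

\subsubsection{Upper bound}

A state that follows $<$ and respects $G$ respects the acyclic diagram $G\cap{<}$. A state that respects an acyclic diagram is ordered. By trying all $n!$ orders, we may therefore assume that $G$ is acyclic.

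Let $\sigma=(\dep{S}{W}{Y})$. The \emph{terms of sort $V$} are the expressions $f_V(\bar t)$ and $g_V(\bar t)$, where $\bar t$ has one term for each parent of $V$ in $G$, together with a constant $s_V$ if $V\in S$. Along a topological order, let $p_j$ be the number of tuples of terms for the first $j$ variables. Then $p_{j+1}\leq3p_j^2$, so $p_n\leq3^{2^n}$. With terms as values, $f$ and $g$ are hypotheses.

Let $\approx$ be the least congruence on terms such that
\begin{itemize}
\item $f[S{=}s]$ and $g[S{=}s]$ are congruent on $W$;
\item for each $\dep{X}{W'}{Y'}$ in $\Sigma$ and each tuple $x$ of terms, if $f[X{=}x]$ and $g[X{=}x]$ are congruent on $W'$, they are congruent on $Y'$.
\end{itemize}
It can be computed in doubly exponential time. If $f[S{=}s]$ and $g[S{=}s]$ are not congruent on $Y$, the quotient is a finite countermodel. Conversely, any countermodel interprets $f$, $g$ and $s$. Equality of denotations is then a congruence that has both properties and separates the two terms for $Y$. So $\approx$ separates them too.

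\subsubsection{Lower bound}

Let $T_0=\{0,1\}$ and $T_{k+1}=T_k\times T_k$ for $k<m$, so that $|T_m|=2^{2^m}$. Consider Datalog programs over these sorts, with the initial facts $\nm{Min}_0(0)$, $\nm{Max}_0(1)$ and $\nm{Pair}_k(a,b,(a,b))$ for all $a,b\in T_k$. The rules
\begin{align*}
\nm{Succ}_0(x,y)&\leftarrow\nm{Min}_0(x),\nm{Max}_0(y)\\
\nm{Min}_{k+1}(z)&\leftarrow\nm{Pair}_k(x,x,z),\nm{Min}_k(x)\\
\nm{Max}_{k+1}(z)&\leftarrow\nm{Pair}_k(x,x,z),\nm{Max}_k(x)\\
\nm{Succ}_{k+1}(z,z')&\leftarrow\nm{Pair}_k(x,y,z),\nm{Pair}_k(x,y',z'),\nm{Succ}_k(y,y')\\
\nm{Succ}_{k+1}(z,z')&\leftarrow\nm{Pair}_k(x,y,z),\nm{Pair}_k(x',y',z'),\\
&\qquad\nm{Succ}_k(x,x'),\nm{Max}_k(y),\nm{Min}_k(y')
\end{align*}
define the endpoints and the successor relation of the lexicographic order on $T_m$. Given such an order, the standard simulation of a deterministic Turing machine \cite{DEGV} uses its elements as times and tape positions, with a program of size polynomial in the input word. Hence it is 2EXPTIME-hard to decide, given $m$ in unary and a program without constants, whether a nullary fact $\nm{Acc}$ is derivable. We reduce this problem to ours.

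A \emph{slot} is either a program variable or an argument position $(R,i)$ of a predicate $R$. Each slot has a sort. The causal variables are as follows.
\begin{itemize}
\item The set $\Delta$ of \emph{data variables} contains $M_0,\dots,M_m$ and a variable $C_v$ for each slot $v$. If $v$ has sort $k$, the only parent of $C_v$ is $M_k$. The parents of $M_{k+1}$ are $C_{(\nm{Pair}_k,1)}$ and $C_{(\nm{Pair}_k,2)}$, and $M_0$ has none.
\item There are three kinds of \emph{flags}. For each predicate $R$, the flag $F_R$ has the parents $C_{(R,i)}$. For each expression $\alpha=R(v_1,\dots,v_r)$ in the program, the flag $F_\alpha$ has the parents $C_{v_i}$. For distinct slots $v,v'$ of the same sort, the flag $E_{v,v'}$ has the parents $C_v,C_{v'}$.
\end{itemize}
This diagram is acyclic. For $\alpha$ as above, let $E_\alpha=\{E_{v_i,(R,i)}\mid i\leq r\}$. The premises are:
\begin{itemize}
\item[(1)] $\cdep{X}{V}$, for each data variable $V$ with parent set $X$;
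\item[(2)] $\cdep{M_k}{E_{v,v'}}$, for $v,v'$ of sort $k$;
\item[(3)] $\emptyset\Rightarrow F_{\nm{Min}_0}$ and $\cdep{C_{(\nm{Pair}_k,1)},C_{(\nm{Pair}_k,2)}}{F_{\nm{Pair}_k}}$;
\item[(4)] $\dep{\Delta}{E_\alpha\cup\{F_R\}}{F_\alpha}$ and $\dep{\Delta}{E_\alpha\cup\{F_\alpha\}}{F_R}$, for $\alpha$ with predicate $R$;
\item[(5)] $\dep{\Delta}{\{F_{\alpha_1},\dots,F_{\alpha_t}\}}{F_\alpha}$, for each rule $\alpha\leftarrow\alpha_1,\dots,\alpha_t$.
\end{itemize}
The goal is $\dep{M_0}{F_{\nm{Max}_0}}{F_{\nm{Acc}}}$.

Suppose $\nm{Acc}$ is not derivable. Give $M_k$ and its children the range $T_k$. In both $f$ and $g$, let $M_0$ be $0$, let $C_v$ copy its parent, and let $M_{k+1}$ be the pair of its parents. Flags are binary, and constantly $1$ in $g$. In $f$, a flag $E_{v,v'}$ is $1$ exactly if its parents are equal, and a flag $F_R$ or $F_\alpha$ is $1$ exactly if the fact given by its parents is derivable. The state $\{f,g\}$ satisfies (1)--(5), and setting $M_0$ to $1$ refutes the goal.

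Suppose $\nm{Acc}$ is derivable. Let $\{f,g\}$ respect the diagram and satisfy the premises, and let $F_{\nm{Max}_0}\in\Ag_{f,g}(M_0{=}s)$. By (1), $f$ and $g$ have the same functions $\mu_k$ for $M_k$ and $c_v$ for $C_v$. Define $\iota:T_k\to\R(M_k)$ by
\[
\iota0=\mu_0,\qquad \iota1=s,\qquad \iota(a,b)=\mu_{k+1}\bigl(c_{(\nm{Pair}_k,1)}(\iota a),\,c_{(\nm{Pair}_k,2)}(\iota b)\bigr).
\]
Call a fact $R(a_1,\dots,a_r)$ \emph{confirmed} if the two functions for $F_R$ coincide at the arguments $c_{(R,i)}(\iota a_i)$. The initial facts are confirmed, by (3) and the choice of $s$.

Let $\theta$ assign elements of the right sorts to the program variables, and let $\alpha=R(v_1,\dots,v_r)$. Intervene on $\Delta$, setting $C_v$ to $c_v(\iota\theta v)$ for program variables $v$, setting $C_{(R,i)}$ to $c_{(R,i)}(\iota\theta v_i)$, and setting the rest arbitrarily. By (2), $f$ and $g$ agree on $E_\alpha$. So by (4), the instance $\alpha\theta$ is confirmed exactly when the two functions for $F_\alpha$ coincide at the arguments $c_v(\iota\theta v)$. Now (5) shows that the confirmed facts are closed under the rules. Hence $\nm{Acc}$ is confirmed. Its flag has no parents, so $f$ and $g$ agree on it when $M_0$ is set to $s$. \qed

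\subsection{Proof of Theorem~\ref{thm:undec}}\label{app:undec}

\subsubsection{Counter machines}

A counter machine has finitely many labels and counters $1,\dots,d$. It starts at a designated label with all counters zero. There are two final labels, $\nm{acc}$ and $\nm{rej}$. Every other label $q$ has one instruction, either ``increment counter $i$ and go to $q'$'' or ``if counter $i$ is zero go to $q'$, otherwise decrement it and go to $q''$''. Such machines simulate Turing machines \cite{Minsky}. Hence no decidable set contains all accepting machines and no rejecting machine.

We normalize the machines by adding a clock counter, incremented before each original instruction, and by emptying all counters just before accepting. This ensures two properties.
\begin{itemize}
\item[(M1)] An accepting machine ends with all counters zero.
\item[(M2)] For a rejecting machine, let $\mathcal C$ be the set of configurations connected to the initial one by steps taken in either direction. Then $\mathcal C$ is finite, and none of its members has the label $\nm{acc}$.
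\end{itemize}
For (M2), determinism implies that every member of $\mathcal C$ runs into the same rejecting configuration. Its clock value bounds the length of all these runs, and hence the counter values occurring in them.

\subsubsection{The reduction}

We use variables $A,B,Y$ and \emph{registers} $P_1,\dots,P_d,Q$. A \emph{move} is an expression $\mv{A}{H}$, $\mv{B}{H}$ or $\mv{\circ}{H}$, where $H$ is a set of registers. It describes a set of variables to be manipulated: all registers \emph{outside} $H$, together with $A$, with $B$, or with neither. Let $\nm{all}=\mv{\circ}{P_1,\dots,P_d,Q}$ and $\nm{skip}=\mv{\circ}{\emptyset}$. We need the following sequences of moves, each of even length:
\begin{align*}
\nm{test}_A&=\mv{B}{P_1,Q};\ \mv{\circ}{P_1}\\
\nm{test}_B&=\mv{A}{P_1,Q};\ \mv{\circ}{Q}\\
\nm{zero}_i&=\mv{\circ}{P_i};\ \mv{\circ}{P_i}\\
\nm{inc}_i&=\mv{A}{P_i,Q};\ \nm{skip};\ \mv{B}{P_i};\ \mv{B}{P_i,Q};\ \nm{skip};\ \mv{A}{Q}.
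\end{align*}

The \emph{control graph} is undirected, and its edges are labelled with moves. It has three disjoint parts. Each part also has an \emph{entry} and an \emph{exit}. These are half-edges, that is, edges with only one end node, and they are labelled $\nm{all}$. All paths below have fresh inner nodes.
\begin{itemize}
\item Part 1 is a path labelled $\nm{test}_A;\nm{all};\nm{test}_A$ from the entry node to the exit node.
\item Part 2 is the same with $\nm{test}_B$ in place of $\nm{test}_A$.
\item Part 3 contains the labels of the machine. A path $\nm{all};\nm{test}_A$ leads from the entry node to the initial label, and the exit node is $\nm{acc}$. An increment instruction at $q$ contributes a path $\nm{inc}_i$ from $q$ to $q'$. A conditional instruction contributes a path $\nm{zero}_i$ from $q$ to $q'$ and a path $\nm{inc}_i$ from $q''$ to $q$.
\end{itemize}
The control graph is bipartite. Add a variable $K_q$ for each of its nodes $q$. The diagram $G$ has the arrows
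\[
A\rightleftarrows B,\qquad A\to P_i,\qquad B\to Q,\qquad P_i\to Y,\qquad Q\to Y,\qquad K_q\to Y.
\]
For an edge or half-edge $e$, let $X_e$ consist of the variables described by its move and the variables $K_q$ for its end nodes. The set $\Sigma$ consists of the c-atoms
\[
\cdep{A}{P_i},\qquad\cdep{B}{Q},\qquad\cdep{X_e}{Y}.
\]

Let $f,g$ be hypotheses respecting $G$. A \emph{position} consists of a \emph{side} $h\in\{f,g\}$ and a valuation $v$ of the registers and the variables $K_q$. Its \emph{contents} are the register values, and its \emph{output} is $h_Y(v)$. Every intervention on $X_e$ produces one position on each side, and we say that these two are \emph{linked along $e$}. The empty intervention produces the two \emph{home} positions. The premises about $Y$ say exactly that linked positions have the same output. The goal $\emptyset\Rightarrow Y$ says that the two homes do.

Each hypothesis gives $K_q$ a constant value. Say that a position is \emph{at $q$} if $K_q$ has the value given by the other side, and every other $K_{q'}$ has the value given by its own side. By setting $K_q$ and $K_{q'}$ suitably, an edge $qq'$ links positions at $q$ with positions at $q'$. A half-edge at $q$ links either home with the position at $q$ that has the other side and that side's home contents.

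\subsubsection{Accepting machines}

Suppose the machine accepts, and let $\{f,g\}$ respect $G$ and satisfy $\Sigma$. We connect the two homes by links. The premises $\cdep{A}{P_i}$ and $\cdep{B}{Q}$ say that $f$ and $g$ have the same functions for the registers. So we may name a register value by a value of $A$ or $B$ that produces it.

Suppose $f_A$ and $g_A$ are both constant. Start $\nm{test}_A$ on either side with its home contents. In the first move, set $B$ to its home value on that side. This replaces $P_1$ by the home value of the other side, and the second move restores it. So $\nm{test}_A$ preserves side and home contents. The move $\nm{all}$ switches to the other side and its home contents, and it occurs three times in Part 1, counting entry and exit. Hence Part 1 connects the homes. If $f_B$ and $g_B$ are both constant, Part 2 does so.

In each hypothesis, $A$ or $B$ has a constant function, by acyclicity. So in the remaining case we may assume that $f_A$ is a constant $a^\circ$ and $g_B$ is a constant $b^\circ$. Put
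\[
c_0=g_A(b^\circ),\qquad c_{n+1}=g_A(f_B(c_n)).
\]
Code the configuration $(q,n_1,\dots,n_d)$ by the position on side $g$ at $q$ with $P_i=c_{n_i}$ and $Q=b^\circ$. The home contents of $g$ code zero counters. Starting on side $g$, both $\nm{zero}_i$ and $\nm{test}_A$ (for $i=1$) allow the following values of $(P_i,Q)$:
\[
(c_0,b^\circ),\quad(a^\circ,b^\circ),\quad(c_0,b^\circ).
\]
With $b=f_B(c_n)$, the path $\nm{inc}_i$ allows
\[
(c_n,b^\circ),\ (c_n,b),\ (c_n,b),\ (a^\circ,b),\ (c_{n+1},b),\ (c_{n+1},b),\ (c_{n+1},b^\circ).
\]
Here the first and last moves set $A$ to $c_n$. The third sets $B$ to a $g_A$-preimage of $c_n$, and the fourth sets $B$ to $b$. The other registers keep their values.

Thus the home of $g$ is connected to the code of the initial configuration, and the codes of successive configurations are connected. By (M1), the exit links the last code to the home of $f$. Hence $\Sigma\models^G_u(\emptyset\Rightarrow Y)$.

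\subsubsection{Rejecting machines}

Suppose the machine rejects. By (M2), choose $N$ such that all counter values in $\mathcal C$ are at most $N-2$. Give $A$ and the $P_i$ the range $\{0,\dots,N\}$, and give $B$ and $Q$ the range $\{-1,\dots,N\}$. The registers copy their parents. The $K_q$ are binary, with value $1$ in $f$ and $0$ in $g$. Put
\[
f_A=N,\qquad f_B(a)=a,\qquad g_B=-1,\qquad g_A(b)=\min(b+1,N).
\]
This determines the links. Let the output be $1$ at the positions connected to the home of $g$, and $0$ elsewhere. Then $f$ and $g$ are acyclic, and $\{f,g\}$ respects $G$ and satisfies $\Sigma$. It remains to show that the two homes are not connected.

The moves relate contents as follows, where $0\leq a\leq N$ and $-1\leq b\leq N$. Registers that are not named in a move keep their values.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Move & Side $g$ & Side $f$\\
\midrule
$\nm{all}$ & $(0,\dots,0,-1)$ & $(N,\dots,N,N)$\\
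$\mv{\circ}{P_i}$ & $0$ & $N$\\
$\mv{\circ}{Q}$ & $-1$ & $N$\\
$\mv{A}{P_i,Q}$ & $(a,-1)$ & $(a,a)$\\
$\mv{B}{P_i,Q}$ & $(\min(b+1,N),b)$ & $(N,b)$\\
$\mv{A}{Q}$ & $-1$ & $a$\\
$\mv{B}{P_i}$ & $a$ & $N$\\
\bottomrule
\end{tabular}
\end{center}

\medskip
\noindent\textbf{A connection must cross one of the parts.} Call a node $q$ \emph{marked} in a position if $K_q$ differs from the value given by its side. In two positions linked along $e$, the sets of marked nodes are complementary subsets of the set of end nodes of $e$.

Suppose the homes are connected. Take a shortest walk from any unmarked position on side $g$ to any unmarked position on side $f$. Its inner positions have at least one mark. If its first link were along a full edge, the second position would have two marks, and the third would be unmarked and on side $g$. So the first link is along a half-edge. From then on exactly one node is marked, and the mark moves along the control graph until a second half-edge link ends the walk.

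The walk has odd length, since each link changes the side. As the control graph is bipartite, the two half-edges are different. Reversing the walk if necessary, we get a walk from the entry of one part to its exit. It starts on one of the two sides, with the home contents of that side. The starting side determines the side at every node.

\medskip
\noindent\textbf{The tests.} Except for the last two rows of the table, each move relates contents one-to-one. Along a path of such moves, the initial contents therefore determine the contents at each node, however often the walk turns back. The values of $(P_1,Q)$ in the tests are:
\begin{center}
\small
\begin{tabular}{lll}
\toprule
 & From the home contents of $g$ & From the home contents of $f$\\
\midrule
$\nm{test}_A$ & $(0,-1),\ (N,-1),\ (0,-1)$ & $(N,N),\ (N,N)$, blocked\\
$\nm{test}_B$ & $(0,-1),\ (0,0)$, blocked & $(N,N),\ (N,-1),\ (N,N)$\\
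\bottomrule
\end{tabular}
\end{center}
Crossing Part 1 or Part 2 would require passing its test from both sides, which is impossible. In Part 3, the test is reached on the starting side. So the walk crosses Part 3 and starts on side $g$.

\medskip
\noindent\textbf{The machine.} At the labels of the machine, the walk is on side $g$. We claim that it then has contents $(n_1,\dots,n_d,-1)$, where the label and the $n_i$ form a configuration in $\mathcal C$. This holds at the first visit. Between two consecutive visits to labels, the walk stays on a single path. On the initial path it can only return to the same position. On a path $\nm{zero}_i$ it either returns to the same position or performs a zero test, forwards or backwards.

Consider a path $\nm{inc}_i$ and a number $n$ with $0\leq n\leq N-2$. At its seven nodes, allow the following values of $(P_i,Q)$, where $\bullet$ stands for any number in $\{0,\dots,N\}$:
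\[
(n,-1),\ (\bullet,n),\ (\bullet,n),\ (N,n),\ (n+1,\bullet),\ (n+1,\bullet),\ (n+1,-1).
\]
By the table of moves, this family is closed under the links of the path in both directions. In particular, the first move can be reversed from $(a,n)$ only if $a=n$. The fourth can be reversed from $(n+1,a)$ only if $\min(a+1,N)=n+1$, that is, if $a=n$. Likewise, the values $(0,\bullet),(0,\bullet),(0,-1)$ at the last three nodes form a closed family. So a walk that enters the path at its far end with counter zero can only return.

Consequently, a passage through $\nm{inc}_i$ either returns to the same position or performs one step of the machine, forwards or backwards. This proves the claim. By (M2) the walk never reaches $\nm{acc}$, so it cannot use the exit. This contradiction shows that $\{f,g\}$ is a finite countermodel.

\subsubsection{Conclusion of the proof}

The triple $(G,\Sigma,Y)$ is computable from the machine. The implication holds for every accepting machine and fails for every rejecting one. Hence the set of valid implications is undecidable. Its complement is recursively enumerable, since one can search through all states over finite ranges. So the set itself is not recursively enumerable. \qed

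\end{document}
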